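# Transfinite Alternative Theorems and the Orders of Convex Sets in Dual Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The infinite Farkas theorem describes the consequences of a linear system by a weak\* closure. The order of a convex set is the number of times that limits of bounded nets must be added to reach its weak\* closure. We prove that, in the dual of every nonreflexive Banach space, every countable ordinal is the order of a convex cone and of a weak\* dense convex set. Limit ordinals are included, which answers a question of Silber. We also determine all orders for separable spaces, for weakly compactly generated spaces, and for spaces of density $\kappa$ containing $\ell_1(\kappa)$. In particular, every ordinal occurs in some dual space, and the orders in $(L^\infty[0,1])^*$ are exactly the ordinals of cardinality at most the continuum. A main tool is an alternative theorem for each successor stage of the closure. As an application, every nonreflexive Banach space has an uncountable chain of distinct constraint qualifications between the basic and the Abadie conditions, already for one convex constraint.

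**Keywords** Alternative theorems · Weak\* derived set · Convex set · Nonreflexive Banach space · Duality gap · Constraint qualification

**Mathematics Subject Classifications (2020)** 46B10 · 46B26 · 90C34 · 90C46

## 1 Introduction

Alternative theorems say that the valid consequences of a linear system can be derived from the system itself. For finite systems, nonnegative combinations suffice. For infinite systems, Asadi and Soleimani-damaneh [1, Theorems 7 and 8] give Farkas and Gale alternatives in which the cone of these combinations is replaced by its weak\* closure. Their proof writes a point of this closure as the limit of a sequence. The statements are unaffected, since a net can be used instead. However, the difference matters in optimization, where sequences of multipliers underlie asymptotic duality and optimality conditions without constraint qualifications [4, 11, 18]. We therefore ask how many successive passages to the limit an infinite alternative theorem requires.

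This number, which is an ordinal, is called the *order* of the cone. For linear subspaces its study goes back to Mazurkiewicz and Banach [2]. Every countable successor ordinal is the order of a subspace in the dual of any separable non-quasi-reflexive space, while a countable limit ordinal is never the order of a subspace; see [8] and the survey [13]. The study of convex sets was proposed in [7]. For every nonreflexive space, Ostrovskii [14] found a convex set of order greater than one, Silber [17] obtained all finite orders and $\omega+1$, and Ostrovskii [15] obtained all countable successor ordinals. Silber [17] asked whether a limit ordinal can occur. We know of no earlier answer.

The main result of this paper, Theorem 12, answers this question in every nonreflexive space and gives the following complete lists.

| Banach space $X\neq\{0\}$ | Orders of convex subsets of $X^*$ |
|---|---|
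| reflexive (classical) | $0$ and $1$ |
| nonreflexive and separable | all $\alpha<\omega_1$ |
| nonreflexive, nonseparable and weakly compactly generated | all $\alpha\le\omega_1$ |
| of density $\kappa$ and containing $\ell_1(\kappa)$ | all $\alpha<\kappa^+$ |

It also characterizes the existence of an uncountable order in all non-Grothendieck spaces, and hence in all nonreflexive Asplund spaces. We do not obtain the complete list for an arbitrary nonseparable space.

Section 2 collects definitions and known tools. Section 3 proves the transfinite alternative and constructs linear systems of large or prescribed order. Section 4 contains the classification, and Section 5 applies the results to constraint qualifications.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, $B^*$ is the closed unit ball of $X^*$, and $cl^*$ denotes weak\* closure. Cones are convex and contain $0$. The letter $\kappa$ denotes an infinite cardinal, and $\kappa^+$ is the next cardinal. We regard $\ell_1$ as $c_0^*$ and write $\ell_1^+$ for its positive cone. Standard facts about Banach spaces can be found in [5].

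**Definition 1** The *derived sets* of $A\subseteq X^*$ are
$$A^{(0)}=A,\qquad A^{(\alpha+1)}=\bigcup_{n\ge1}cl^*\big(A^{(\alpha)}\cap nB^*\big),\qquad A^{(\lambda)}=\bigcup_{\beta<\lambda}A^{(\beta)}$$
for limit ordinals $\lambda$. If $A$ is convex, its *order* $ord\,A$ is the least $\alpha$ with $A^{(\alpha)}=cl^*A$. The set of orders of convex subsets of $X^*$ is denoted by $Ord(X)$.

By the Krein–Šmulian theorem, $ord\,A$ is also the least $\alpha$ with $A^{(\alpha)}=A^{(\alpha+1)}$. Derivation preserves convex sets and cones, and it commutes with translations and finite products. A bounded weak\* continuous affine map sends $A^{(\alpha)}$ into the $\alpha$-th derived set of the image of $A$.

The set $A^{(1)}$ contains all weak\* limits of sequences from $A$. It consists exactly of these limits if $X$ is separable or, more generally, weakly compactly generated (WCG).

**Definition 2** A *James system of length $\kappa$* consists of bounded families $(d_\xi)_{\xi<\kappa}$ in $X$ and $(\varphi_\xi)_{\xi<\kappa}$ in $X^*$ such that $\langle\varphi_\xi,d_\eta\rangle=1$ for $\xi\le\eta$ and $\langle\varphi_\xi,d_\eta\rangle=0$ for $\xi>\eta$.

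In $\ell_1(\kappa)$, the unit vectors and the tail sums form such a system. In the Asplund space $C[0,\kappa]$, the indicators of the intervals $[0,\eta]$ and the point evaluations form one.

**Theorem 1** [10] *$X$ is nonreflexive if and only if it has a James system of length $\omega$.*

**Theorem 2** [6] *Let $D_1\subseteq D_2\subseteq\dots\subseteq D$ be weak\* compact convex subsets of $X^*$. If each $x\in X$ attains its maximum over $D$ at a point of $\bigcup_nD_n$, then $\bigcup_nD_n$ is norm dense in $D$.*

The space $X$ has Corson's *property (C)* if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. WCG spaces have this property.

**Theorem 3** [16] *If $X$ has property (C) and $A\subseteq X^*$ is bounded, then each point of $cl^*A$ lies in $cl^*conv\,A_0$ for some countable $A_0\subseteq A$.*

The space $X$ is a *Grothendieck space* if every weak\* null sequence in $X^*$ is weakly null. Nonreflexive Asplund or WCG spaces are not Grothendieck, since their dual balls are weak\* sequentially compact.

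The next lemma contains reductions of the kind used in [14, 15, 17].

**Lemma 4**

(i) *If $Y$ is a closed subspace or a quotient of $X$, then $Ord(Y)\subseteq Ord(X)$.*

(ii) *Let $(d_n,\varphi_n)_{n<\omega}$ be a James system, let $Y$ be the closed span of the $d_n$, and define $\Lambda:Y\to c_0$ by $\Lambda y=(\langle\varphi_n,y\rangle)_n$. For $A\subseteq\ell_1^+$ put*
$$\widetilde A=\{a\in X^*:\ a|_Y\in\Lambda^*A\}.$$
*Then $\Lambda^*$ is injective and $(\widetilde A)^{(\alpha)}=\widetilde{A^{(\alpha)}}$ for all $\alpha$. The same holds for subsets of $\ell_1^+\times\mathbb R$, with the last coordinate left unchanged.*

*Proof* (i) The adjoint of a quotient map is an isomorphism and a weak\* homeomorphism onto a weak\* closed subspace, so it preserves orders.

For a subspace, let $R:X^*\to Y^*$ be the restriction map. Since $R$ is onto, it is enough to prove $(R^{-1}A)^{(1)}=R^{-1}(A^{(1)})$. One inclusion follows from continuity. For the other, let $Rz$ be the limit of a bounded net in $A$. Norm preserving extensions of its terms have a subnet converging to some $z'$ with $Rz'=Rz$. Adding $z-z'$ gives a bounded net in $R^{-1}A$ converging to $z$.

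(ii) We have $\langle\Lambda^*u,d_n\rangle=\sum_{m\le n}u_m$. Thus $\Lambda^*$ is injective, and $\|u\|_1\le\sup_n\|d_n\|\cdot\|\Lambda^*u\|$ for $u\in\ell_1^+$. By weak\* compactness, $(\Lambda^*A)^{(1)}=\Lambda^*(A^{(1)})$. Now use the identity from (i) and induction. An additional real coordinate changes nothing. □

The last tool belongs to the theory of Kunen–Shelah properties; see [9]. We include a proof of the form that we need.

**Lemma 5** *Suppose that some convex subset of $X^*$ is not weak\* separable. Then there are bounded families $(y_i)_{i<\omega_1}$ in $X$ and $(h_i)_{i<\omega_1}$ in $X^*$, and $\delta>0$, such that $\langle h_i-h_j,y_i\rangle\ge\delta$ whenever $i\ne j$.*

*Proof* We may assume that the set lies in $B^*$. Choose its points $a_\xi$, $\xi<\omega_1$, so that $a_\xi\notin cl^*conv\{a_\eta:\eta<\xi\}$. After separating and passing to an uncountable subfamily, we have unit vectors $x_\xi$ and numbers $r$ and $\varepsilon>0$ with
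$$\langle a_\xi,x_\xi\rangle\ge r+\varepsilon,\qquad \langle a_\eta,x_\xi\rangle\le r\quad(\eta<\xi).$$
The number $\sup\{\langle a_\xi,x_\eta\rangle:\gamma\le\eta\le\xi\}$ is nonincreasing in $\gamma<\omega_1$, and hence eventually constant. Discarding an initial segment, we assume that it always equals $b$. Note that $b\ge r+\varepsilon$.

Let $Y$ be a separable subspace. For some $\gamma<\omega_1$, the restrictions $a_\zeta|_Y$ with $\zeta<\gamma$ are weak\* dense among all the restrictions. For $\eta\ge\gamma$, compactness gives $a\in cl^*\{a_\zeta:\zeta<\gamma\}$ with $a|_Y=a_\eta|_Y$. Then $k=a_\eta-a$ vanishes on $Y$, and satisfies $\|k\|\le2$ and $\langle k,x_\eta\rangle\ge\varepsilon$.

We can therefore choose $\eta_i\le\xi_i$ and $k_i\in2B^*$ recursively so that, for all $j<i$,
$$\eta_i>\xi_j,\qquad\langle k_i,x_{\eta_j}\rangle=0,\qquad\langle k_i,x_{\eta_i}\rangle\ge\varepsilon,\qquad\langle a_{\xi_i},x_{\eta_i}\rangle\ge b-\varepsilon^2/4.$$
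Put $y_i=x_{\eta_i}$ and $h_i=a_{\xi_i}+\frac\varepsilon2k_i$. Then $\langle h_i,y_i\rangle\ge b+\varepsilon^2/4$. Moreover, $\langle h_i,y_j\rangle\le b$ for $j<i$, and $\langle h_i,y_j\rangle\le r+\varepsilon\le b$ for $j>i$. □

## 3 Transfinite Alternative Theorems

The *characteristic cone* of a system $\{\langle a_i,x\rangle\ge b_i,\ i\in I\}$ is the cone in $X^*\times\mathbb R$ generated by the pairs $(a_i,b_i)$ and $(0,-1)$. By [1, Theorems 7 and 8], the system is consistent exactly when $(0,1)$ lies outside the weak\* closure of this cone. In that case, $\langle c,x\rangle\ge r$ is a consequence of the system exactly when $(c,r)$ lies in the closure.

It is therefore natural to study an arbitrary cone $K$ in a dual space. Define
$$p_\alpha(x)=\sup\{\langle a,x\rangle:\ a\in K^{(\alpha)}\cap B^*\}.$$
The function $p_0$ measures the violation of the inequalities $\langle a,x\rangle\le0$, $a\in K$. The following theorem computes every $p_\alpha$ from $p_0$ without using the dual space. For subspaces and $\alpha=0$, its alternative is a classical criterion; compare [2, 3].

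**Theorem 6** *Let $K\subseteq X^*$ be a cone. Then*
$$p_{\alpha+1}(x)=\lim_{\varepsilon\downarrow0}dist\big(x,\{p_\alpha\le\varepsilon\}\big),\qquad p_\lambda=\sup_{\beta<\lambda}p_\beta\quad(\lambda\text{ a limit}).\tag{1}$$
*For each $c\in X^*$ and each ordinal $\alpha$, one and only one of the following is true:*

(i) $c\in K^{(\alpha+1)}$;

(ii) *there is a sequence $(x_n)$ in $X$ with $\langle c,x_n\rangle\ge1$ and $p_\alpha(x_n)\to0$.*

*In particular, $p_\alpha=p_{\alpha+1}$ implies $ord\,K\le\alpha+1$.*

*Proof* Put $D=cl^*(K^{(\alpha)}\cap B^*)$. By separation, $D=\{a:a\le p_\alpha\}$. Also $K^{(\alpha+1)}=\bigcup_nnD$. Thus (i) says that $c\le np_\alpha$ for some $n$. Since $p_\alpha$ is nonnegative and positively homogeneous, (ii) is the negation of this statement. Hence $p_\alpha$ determines $K^{(\alpha+1)}$, which also proves the last assertion.

The function
$$q_n(x)=\inf_{y\in X}\big(\|x-y\|+np_\alpha(y)\big)$$
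is continuous and sublinear, and its linear minorants form the set $nD\cap B^*$. Consequently $p_{\alpha+1}=\sup_nq_n$. Writing $r_\varepsilon=dist(x,\{p_\alpha\le\varepsilon\})$, we have
$$\min\{r_\varepsilon,n\varepsilon\}\le q_n(x)\le r_\varepsilon+n\varepsilon.$$
Letting $n\to\infty$ on the left and $\varepsilon\downarrow0$ on the right gives the first formula in (1). The second follows from the definition. □

Formula (1) shows that a tall tree of approximate solutions forces a large order, provided that these approximate solutions stay away from the exact ones. A James system guarantees this.

**Theorem 7** *Suppose that $X$ has a James system of length $\kappa$, and let $\alpha<\kappa^+$. Then there is a weak\* dense cone $K\subseteq X^*$ with $ord\,K>\alpha+1$.*

*Proof* *Step 1.* Let $\mu_n\in\ell_1(\kappa)$ be nonnegative and finitely supported, and suppose that $y_n=\sum_\xi\mu_n(\xi)d_\xi$ converges in norm. We claim that $(\mu_n)$ converges in $\ell_1(\kappa)$.

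The functions $F_n(\xi)=\sum_{\eta\ge\xi}\mu_n(\eta)$ are continuous on the ordinal interval $[0,\kappa]$ and vanish at $\kappa$. Since $F_n(\xi)=\langle\varphi_\xi,y_n\rangle$ for $\xi<\kappa$, they converge uniformly to a continuous function $F$. Therefore
$$\mu_n(\xi)\to\mu(\xi):=F(\xi)-F(\xi+1).$$
Transfinite induction, with continuity at the limit steps, gives $\sum_{\xi<\gamma}\mu(\xi)=F(0)-F(\gamma)$. Hence $\|\mu\|_1=F(0)=\lim\|\mu_n\|_1$. Together with pointwise convergence, this proves the claim.

*Step 2.* Let $\Sigma$ be the tree of nonempty, finite, strictly decreasing sequences of ordinals below $\omega(1+\alpha)+\omega$. It has cardinality at most $\kappa$, so we may assign distinct vectors $d_s$ of the James system to its nodes. With $|s|$ denoting length, put
$$x_t=\sum_{\emptyset\ne s\subseteq t}2^{-|s|}d_s\qquad(t\in\Sigma).$$
Let $P_n$ be the closed cone generated by $\{x_t:|t|\ge n\}$, and let
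$$K=\bigcup_n\{a\in X^*:\ a\le0\text{ on }P_n\}.$$
This is an increasing union of cones, and $p_0=\sup_ndist(\cdot,P_n)$.

To prove that $K$ is weak\* dense, it suffices to show that $\bigcap_nP_n=\{0\}$. A point $x$ of this intersection is the norm limit of finite nonnegative combinations $y_n$ of vectors $x_t$ with $|t|\ge n$. Write $y_n=\sum_s\mu_n(s)d_s$. For $|s|<n$ we have
$$\mu_n(s)=2\sum_{s'\text{ child of }s}\mu_n(s').$$
By Step 1, the $\ell_1$-limit $\mu$ satisfies this identity at every node. If $\mu(s)>0$, then $\mu$ is positive at some child of $s$, and we obtain an infinite decreasing sequence of ordinals. Hence $\mu=0$ and $x=0$.

*Step 3.* Let $M=\sup_\xi\|d_\xi\|$. If $t'$ extends $t$, then $\|x_{t'}-x_t\|\le M2^{-|t|}$. We claim that
$$p_\beta(x_t)\le M2^{-|t|}\quad\text{whenever the last term of $t$ is at least }\omega(1+\beta).\tag{2}$$
A node whose last term is at least $\gamma+\omega$ has arbitrarily long extensions ending in $\gamma$. Taking $\gamma=0$ proves (2) for $\beta=0$. For the step from $\beta$ to $\beta+1$, take $\gamma=\omega(1+\beta)$. Along these extensions $p_\beta$ tends to zero, so (1) gives the required bound. Limit steps also follow from (1).

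Finally, take $t_n=(\gamma+n,\dots,\gamma+1,\gamma)$ with $\gamma=\omega(1+\alpha)$. Then $p_\alpha(x_{t_n})\to0$, while $\langle2\varphi_0,x_{t_n}\rangle\ge1$. Theorem 6 gives $2\varphi_0\notin K^{(\alpha+1)}$. □

For countable ordinals we can prescribe the order of the cone exactly. The building block is a version of the weighted tree constructions of Silber [17] and Ostrovskii [15].

**Lemma 8** *For each countable ordinal $\gamma$ there is a convex set $G_\gamma\subseteq\ell_1^+$ such that*
$$G_\gamma+\ell_1^+=G_\gamma,\qquad0\notin G_\gamma^{(\gamma)},\qquad G_\gamma^{(\gamma+1)}=\ell_1^+.$$

*Proof* We build a tree $\Sigma$ of finite sequences of positive integers, with ordinal labels $\rho$. The root has label $\rho(\emptyset)=\gamma+1$, and nodes with label $0$ are leaves. A node $s$ with label $\delta+1$ has children $(s,n)$, $n\ge1$. They all receive the label $\delta$ if $\delta$ is zero or a successor. Otherwise they receive successor labels increasing to $\delta$.

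Index the coordinates of $\ell_1$ by the nonempty nodes. Let $w(s)$ be the next-to-last term of $s$, with $w(s)=1$ if $|s|=1$. Put
$$v_t=\sum_{\emptyset\ne s\subseteq t}w(s)e_s,\qquad G_\gamma=conv\{v_t:t\text{ is a leaf}\}+\ell_1^+.$$
The weight $w(s,n)$ does not depend on $n$, so $(v_{(s,n)})_n$ is bounded and converges weak\* to $v_s$. By induction, $v_s\in G_\gamma^{(\rho(s))}$. Thus $0=v_\emptyset\in G_\gamma^{(\gamma+1)}$, and translation gives $G_\gamma^{(\gamma+1)}=\ell_1^+$.

Let $E_\beta$ be the set of $u\in\ell_1^+$ for which there is $m:\Sigma\to[0,1]$ with
$$m(\emptyset)=1,\qquad w(s)m(s)\le u(s)\ \ (s\ne\emptyset),\qquad m(s)\le\sum_nm(s,n)\ \ \text{if }\rho(s)>\beta.$$
These sets increase with $\beta$. Convex combinations of indicators of branches show that $G_\gamma\subseteq E_0$. Clearly $0\notin E_\gamma$. It therefore remains to prove $E_\beta^{(1)}\subseteq E_{\beta+1}$.

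Let $u_k\in E_\beta$ converge weak\* to $u$, with $\|u_k\|_1\le M$. We may assume that the corresponding functions $m_k$ converge pointwise to some $m$. If $\rho(s)>\beta+1$, then $\rho(s,n)>\beta$ for all large $n$. For these $n$,
$$n\,m_k(s,n)\le\sum_jn\,m_k(s,n,j)\le\sum_ju_k(s,n,j).$$
Hence $m_k(s)\le\sum_{n<N}m_k(s,n)+M/N$ for all large $N$ and all $k$. Letting $k\to\infty$ and then $N\to\infty$ shows that $m$ witnesses $u\in E_{\beta+1}$. □

We use the convention $tG_\gamma^{(\beta)}=\ell_1^+$ for $t\le0$. Since $G_\gamma\subseteq\ell_1^+$ and $G_\gamma+\ell_1^+=G_\gamma$, the set $\{(t,u):u\in tG_\gamma\}$ is then a cone. For bounded nets we have
$$u_k\in t_kG_\gamma^{(\beta)},\quad(t_k,u_k)\xrightarrow{w^*}(t,u)\quad\Longrightarrow\quad u\in tG_\gamma^{(\beta+1)}.\tag{3}$$
Indeed, this is trivial if $t\le0$, and otherwise we divide by $t_k$.

The difficulty at a limit ordinal is that an infinite combination of building blocks may require one more limit. The next construction avoids this, because each point depends on at most one block.

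**Theorem 9** *Let $X$ be nonreflexive and let $\alpha$ be a countable ordinal. Then $X^*$ contains a cone of order exactly $\alpha$ which is not weak\* dense.*

*Proof* For $\alpha=0$ take $\{0\}$. Otherwise choose $\gamma_n<\alpha$ with $\sup_n(\gamma_n+1)=\alpha$. Split the coordinates of $\ell_1$ so that its elements are written $(\tau,h,u_1,u_2,\dots)$, with $\tau\in\mathbb R$ and $h,u_n\in\ell_1$. Define
$$Q=\Big\{(\tau,h,u)\in\ell_1^+:\ \sum_nh_n\le2\tau\Big\},$$
$$K=\{(\tau,h,u)\in Q:\ u_n\in(h_n-\tau)G_{\gamma_n}\text{ for all }n\}.$$
Both sets are cones, and $Q$ is weak\* closed.

At a point of $Q$, the inequality $h_n>\tau$ holds for at most one $n$. If there is no such $n$, the point lies in $K$. If there is one, we vary only $u_n$ and use Lemma 8 to see that the point lies in $K^{(\gamma_n+1)}$. Thus $K^{(\alpha)}=Q$.

By (3) and induction, every point of $K^{(\beta)}$ satisfies $u_n\in(h_n-\tau)G_{\gamma_n}^{(\beta)}$. Given $\beta<\alpha$, choose $n$ with $\gamma_n\ge\beta$. Then $(1,2e_n,0)\in Q\setminus K^{(\beta)}$, so $ord\,K=\alpha$.

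By Theorem 1 and Lemma 4(ii), the cone $\widetilde K\subseteq X^*$ also has order $\alpha$. It is not weak\* dense, since its elements are nonnegative at $d_0$. □

Now consider a linear program $\inf\{\langle c,x\rangle:\langle a_i,x\rangle\ge b_i,\ i\in I\}$ with characteristic cone $K$. Its *$\beta$-th dual bound* is $\sup\{r:(c,r)\in K^{(\beta)}\}$. These bounds are nondecreasing in $\beta$ and continuous at limit ordinals. For countably many finite bounds, there is no other restriction.

**Theorem 10** *Let $X$ be nonreflexive and let $\alpha$ be countable. Let $(v_\beta)_{\beta\le\alpha}$ be a nondecreasing family of real numbers with $v_\lambda=\sup_{\beta<\lambda}v_\beta$ at limit ordinals. Then some consistent linear program on $X$ has optimal value $v_\alpha$ and $\beta$-th dual bound $v_\beta$ for every $\beta\le\alpha$.*

*Proof* Put $\delta_\gamma=v_{\gamma+1}-v_\gamma$, so that $\sum_{\gamma<\beta}\delta_\gamma=v_\beta-v_0$. We may assume $\alpha\ge1$, extending the family by a constant if necessary. Write the elements of $\ell_1$ as $(\tau,(u_\gamma)_{\gamma<\alpha})$. Let $K$ be the cone of all $(\tau,u,r)\in\ell_1^+\times\mathbb R$ for which there are $t_\gamma\in[0,\tau]$ with
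$$u_\gamma\in t_\gamma G_\gamma\quad(\gamma<\alpha),\qquad r\le v_0\tau+\sum_{\gamma<\alpha}\delta_\gamma t_\gamma.$$

Points of $K^{(\beta)}$ satisfy the same conditions with $G_\gamma^{(\beta)}$ in place of $G_\gamma$. To see this by induction, pass to a subnet on which every $t_\gamma$ converges, and use (3) and $\sum\delta_\gamma<\infty$. At $(\tau,u)=(1,0)$, these conditions force $t_\gamma=0$ for $\gamma\ge\beta$. Hence $(1,0,r)\in K^{(\beta)}$ implies $r\le v_\beta$.

Conversely, let $F$ be a finite set of ordinals below $\beta$. Lemma 8, applied in the product of the blocks indexed by $F$, gives $(1,0,v_0+\sum_{\gamma\in F}\delta_\gamma)\in K^{(\beta)}$. The supremum of these values is $v_\beta$.

Take the constraints $\langle a,x\rangle\ge b$ for $(a,b)\in\widetilde K$, and let $c$ extend $\Lambda^*(1,0)$. The characteristic cone is $\widetilde K$, and Lemma 4(ii) gives the required dual bounds. Finally, $r\le v_\alpha\tau$ holds on $cl^*K$. By [1, Theorems 7 and 8], the program is consistent and has value $v_\alpha$. □

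## 4 Orders of Convex Sets

Theorem 7 gives only a lower bound for the order. The next result turns such a bound into an exact order. It does so by adding a slight enlargement of a Bishop–Phelps cone.

**Theorem 11** *Let $\alpha$ be a successor ordinal or a limit ordinal of countable cofinality. If $X^*$ contains a cone $K$ with $ord\,K>\alpha+1$, then it contains a weak\* dense convex set of order exactly $\alpha$.*

*Proof* *Step 1.* We find $x\in X$ such that
$$p_\beta(x)<p_\alpha(x)=1\qquad\text{for all }\beta<\alpha.\tag{4}$$
By Theorem 6, $p_\beta\ne p_{\beta+1}$ for every $\beta\le\alpha$. After scaling, this gives (4) when $\alpha$ is a successor.

Let $\alpha$ be a limit, choose $\beta_n\uparrow\alpha$, and put $D_\beta=cl^*(K^{(\beta)}\cap B^*)$. Suppose that no $x$ satisfies (4). Then every $x$ attains its maximum over $D_\alpha$ on some $D_{\beta_n}$. Since $D_{\beta_n}\subseteq K^{(\alpha)}$, Theorem 2 shows that $D_\alpha$, and hence $K^{(\alpha+1)}$, lies in the norm closure of $K^{(\alpha)}$. This gives $p_{\alpha+1}=p_\alpha$, a contradiction.

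*Step 2.* The function $\psi(r)=r-\log(1+r)$ is convex and increasing on $[0,\infty)$. Therefore
$$J=\{j\in X^*:\ \langle j,x\rangle+\psi(\|j\|)\le0\}$$
is convex and weak\* closed. Put $A=K+J$.

Let $\beta<\alpha$ and $\theta=p_\beta(x)<1$. If $z=a+j$ with $a\in K^{(\beta)}$ and $j\in J$, then
$$\langle z,x\rangle\le\theta\|a\|-\psi(\|j\|)\le\theta\|z\|-(1-\theta)\|j\|+\log(1+\|j\|).\tag{5}$$
Thus, when $z$ stays bounded, so do $j$ and $a$. By weak\* compactness, $(K^{(\beta)}+J)^{(1)}=K^{(\beta+1)}+J$. Induction now gives
$$A^{(\beta)}=K^{(\beta)}+J\qquad(\beta\le\alpha).$$
For $\beta<\alpha$, inequality (5) also shows that $\langle z,x\rangle-\theta\|z\|$ is bounded above on $A^{(\beta)}$. It is unbounded above on $X^*$, because $\|x\|\ge1>\theta$. Hence $A^{(\beta)}\ne X^*$.

*Step 3.* Choose $a_n\in K^{(\alpha)}\cap B^*$ with $\langle a_n,x\rangle\to1$. For $z\in X^*$ and $R>0$,
$$\limsup_n\big(\langle z-Ra_n,x\rangle+\psi(\|z-Ra_n\|)\big)\le\langle z,x\rangle+\|z\|-\log(1+R+\|z\|).$$
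The right side is negative for large $R$. For such an $R$, we have $z-Ra_n\in J$ for some $n$, and so $z\in A^{(\alpha)}$. Thus $A^{(\alpha)}=X^*$. □

We can now prove the main result.

**Theorem 12** *Let $X\neq\{0\}$ be a real Banach space.*

(i) *If $X$ is reflexive, then $Ord(X)=\{0,1\}$. If $X$ has density at most $\kappa$, then $Ord(X)\subseteq[0,\kappa^+)$. If $X$ has property (C), then $Ord(X)\subseteq[0,\omega_1]$.*

(ii) *If $X$ has a James system of length $\kappa$, then every $\alpha<\kappa^+$ which is a successor or has countable cofinality is the order of a weak\* dense convex set.*

(iii) *If $X$ is nonreflexive, then every countable ordinal is the order of a cone and of a weak\* dense convex set. If $X$ is also separable, then $Ord(X)=[0,\omega_1)$.*

(iv) *If $X$ is not a Grothendieck space, then $Ord(X)$ contains an uncountable ordinal if and only if some convex subset of $X^*$ is not weak\* separable.*

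(v) *If $X$ is nonreflexive, nonseparable and WCG, then $Ord(X)=[0,\omega_1]$.*

(vi) *If $X$ contains an isomorphic copy of $\ell_1(\kappa)$, then $[0,\kappa^+)\subseteq Ord(X)$. Equality holds if $X$ has density $\kappa$.*

*Proof* (i) In the reflexive case, the weak\* closure of a convex set is its norm closure. Closed and open balls have orders $0$ and $1$.

Next, suppose that every bounded convex subset of $X^*$ has a weak\* dense subset of cardinality at most $\kappa$. This holds when $X$ has density at most $\kappa$, since $B^*$ then has weight at most $\kappa$. For convex $A$, choose such a subset in each $A^{(\kappa^+)}\cap nB^*$. All the chosen points lie in a single $A^{(\beta)}$ with $\beta<\kappa^+$. Hence $A^{(\kappa^+)}\subseteq A^{(\beta+1)}$, and $ord\,A\le\beta+1$.

Under property (C), Theorem 3 shows that each point of $cl^*(A^{(\omega_1)}\cap nB^*)$ lies in $cl^*(A^{(\beta)}\cap nB^*)$ for some $\beta<\omega_1$. Thus $A^{(\omega_1+1)}=A^{(\omega_1)}$.

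(ii) Combine Theorems 7 and 11.

(iii) This follows from Theorems 1 and 9 and parts (i) and (ii). For a dense set of order $0$, take $X^*$.

(iv) If all convex subsets of $X^*$ are weak\* separable, the argument in (i) shows that all orders are countable.

For the converse, take a weak\* null sequence $(\varphi_n)$ which is not weakly null. After passing to a subsequence, some $x^{**}\in X^{**}$ satisfies $\langle x^{**},\varphi_n\rangle\ge1$ for all $n$. Define $\Lambda:X\to c_0$ by $\Lambda x=(\langle\varphi_n,x\rangle)_n$, and put $M=\|x^{**}\|$. Then
$$\|u\|_1\le M\|\Lambda^*u\|\qquad(u\in\ell_1^+).\tag{6}$$

Take $y_i,h_i,\delta$ from Lemma 5, scaled so that $\|h_i\|\le1$, and fix $0<\varepsilon<\delta/(4M)$. Since $c_0$ is separable, there is $y\in X$ with $\|\Lambda(y_i-y)\|\le\varepsilon$ for uncountably many $i$. On an uncountable subset of these indices, the numbers $\langle h_i,y\rangle$ differ by at most $\delta/2$. Reindex this subset by $\omega_1$, and put $z_i=y_i-y$ and $H_i=cl^*conv\{h_j:j\ne i\}$. Then
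$$\|\Lambda z_i\|\le\varepsilon,\qquad\langle h_i-h,z_i\rangle\ge\delta/2\quad(h\in H_i).\tag{7}$$

Using the sets of Lemma 8, define
$$A=conv\bigcup_{i<\omega_1}(h_i+\Lambda^*G_i).$$
Every $h_i$ belongs to $cl^*A$. Fix $i$. Each point of $A^{(\beta)}$ has the form
$$th_i+(1-t)h+\Lambda^*u,\qquad t\in[0,1],\quad h\in H_i,\quad u\in tG_i^{(\beta)}.$$
For $\beta=0$ this follows from $G_i+\ell_1^+=G_i$. The successor step follows from (6), weak\* compactness and (3), and limit steps are immediate.

Suppose that $h_i$ has this form. Then $\Lambda^*u=(1-t)(h_i-h)$, so $\|u\|_1\le2M(1-t)$. By (7),
$$(1-t)\delta/2\le\langle u,\Lambda z_i\rangle\le2M\varepsilon(1-t).$$
Hence $t=1$ and $u=0$. Thus $0\in G_i^{(\beta)}$, which forces $\beta>i$. Since $i<\omega_1$ was arbitrary, $ord\,A\ge\omega_1$.

(v) Such a space has property (C) and is not Grothendieck. Its dual is not weak\* separable, since the weak\* density of the dual of a WCG space equals the density of the space. Apply (i), (iii) and (iv).

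(vi) By (i), (ii) and Lemma 4(i), it remains to realize each limit ordinal $\lambda<\kappa^+$ of uncountable cofinality. For $\beta<\lambda$, choose a weak\* dense convex set $A_\beta\subseteq\ell_1(\kappa)^*$ of order $\beta+1$, translated to contain $0$.

Let $W$ be the $c_0$-sum of $\lambda$ copies of $\ell_1(\kappa)$. It has density $\kappa$, so it is a quotient of $\ell_1(\kappa)$. In the $\ell_1$-sum $W^*$, let $A$ be the convex set of finitely supported families whose $\beta$-th coordinate lies in $A_\beta$ for every $\beta$.

Projection onto coordinate $\beta$ shows that $A^{(\beta)}\ne W^*$. On the other hand, $A^{(\beta+1)}$ contains every vector supported on that coordinate. Each $z\in W^*$ has countable support, which lies below some $\gamma<\lambda$. By convexity, the finite truncations of $z$ belong to $A^{(\gamma)}$, and so $z\in A^{(\gamma+1)}$. Thus $ord\,A=\lambda$, and Lemma 4(i) completes the proof. □

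The spaces $\ell_\infty$ and $L^\infty[0,1]$ have density $\mathfrak c$ and contain $\ell_1(\mathfrak c)$. For both of them, $Ord(X)=[0,\mathfrak c^+)$.

For nonseparable nonreflexive Asplund spaces, part (iv) shows that the answer depends on set theory. Under Martin's Maximum, each of them has an uncountable biorthogonal system [19]. The convex hull of its functionals is not weak\* separable, so an uncountable order occurs. Under the continuum hypothesis, Kunen's space $C(K)$ is such a space in whose dual all convex sets are weak\* separable (see [9]). Its orders are exactly the countable ordinals.

We do not know whether the failure of property (C) always produces an order greater than $\omega_1$. By (ii), a James system of length $\omega_1$ does.

## 5 Constraint Qualification Conditions

Consider the problem
$$\min\{f(x):\ x\in X,\ g_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$
where $f$ and the $g_i$ are continuous and convex. For such functions, the Clarke and Mordukhovich subdifferentials both equal the convex subdifferential $\partial$.

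Let $S$ be the feasible set, let $x^0\in S$, and let $I_{x^0}$ be the set of active indices. Denote the tangent and normal cones to $S$ at $x^0$ by $T_{x^0}$ and $N_{x^0}$. Put
$$K_{x^0}=cone\bigcup_{i\in I_{x^0}}\partial g_i(x^0),\qquad G'_{x^0}=\{d\in X:\ \langle a,d\rangle\le0\text{ for all }a\in K_{x^0}\}.$$
The Abadie condition (ACQ) is $T_{x^0}=G'_{x^0}$. The Zangwill and Kuhn–Tucker conditions require $G'_{x^0}$ to be the closure of the nonzero feasible directions and of the nonzero attainable directions, respectively [1]. For each ordinal $\alpha$, we introduce the condition

**(CQ$_\alpha$)** $\quad N_{x^0}=K_{x^0}^{(\alpha)}$.

Thus (CQ$_0$) is the basic constraint qualification; see [12]. In a separable space, (CQ$_1$) says that every normal is the weak\* limit of one sequence of multiplier combinations.

**Theorem 13**

(i) *(CQ$_\alpha$) holds if and only if $0\in\partial f(x^0)+K_{x^0}^{(\alpha)}$ for every continuous convex $f$ that is minimized over $S$ at $x^0$.*

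(ii) *If $\beta\le\alpha$, then (CQ$_\beta$) $\Rightarrow$ (CQ$_\alpha$) $\Rightarrow$ (ACQ). Conversely, (ACQ) implies (CQ$_\alpha$) for some $\alpha$. One can take $\alpha=1$ if $X$ is reflexive, some countable $\alpha$ if $X$ is separable, and $\alpha=\omega_1$ if $X$ has property (C).*

(iii) *Let $X$ be nonreflexive and $\alpha$ countable. There is a single continuous sublinear constraint which satisfies the Zangwill, Kuhn–Tucker and Abadie conditions and (CQ$_\alpha$) at $0$, but no (CQ$_\beta$) with $\beta<\alpha$.*

(iv) *Let $X$ have a James system of length $\kappa$, and let $\alpha<\kappa^+$. There is a single continuous sublinear constraint which satisfies (ACQ) but not (CQ$_\alpha$) at $0$.*

*Proof* (i) We always have $K_{x^0}^{(\alpha)}\subseteq N_{x^0}$. Moreover, $x^0$ minimizes $f$ over $S$ exactly when $0\in\partial f(x^0)+N_{x^0}$. This proves one implication. For the other, take $f=-a$ with $a\in N_{x^0}$.

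(ii) By the bipolar theorem, (ACQ) is equivalent to $N_{x^0}=cl^*K_{x^0}$. Hence (CQ$_\alpha$) holds exactly when (ACQ) holds and $ord\,K_{x^0}\le\alpha$. Apply Theorem 12(i).

(iii) By Theorem 9, there is a cone $K$ of order $1+\alpha$ which is not weak\* dense. Let $g=p_0$ and $x^0=0$. Then $\partial g(0)=cl^*(K\cap B^*)$, so $K_{x^0}=K^{(1)}$ and $K_{x^0}^{(\beta)}=K^{(1+\beta)}$. Therefore $ord\,K_{x^0}=\alpha$.

The set $S=\{g\le0\}$ is a closed cone, and $T_{x^0}=S=G'_{x^0}$. Since $K$ is not weak\* dense, $S\ne\{0\}$. The nonzero feasible directions and the nonzero attainable directions both form the set $S\setminus\{0\}$, whose closure is $S$. Thus the three classical conditions hold, and the proof of (ii) gives the rest.

(iv) Define $g=p_0$ in the same way from a cone of order greater than $1+\alpha$, which exists by Theorem 7. Again $T_{x^0}=S=G'_{x^0}$, but $K_{x^0}^{(\alpha)}$ is not weak\* closed. □

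Iterated sequential closures are contained in the corresponding derived sets. Consequently, a fixed countable number of sequential limits suffices for all Farkas systems on $X$, or for the multiplier rule in all problems (P) satisfying (ACQ), if and only if $X$ is reflexive. In that case one limit is enough.

## References

1. Asadi, M.B., Soleimani-damaneh, M.: Infinite alternative theorems and nonsmooth constraint qualification conditions. Set-Valued Var. Anal. **20**, 551–566 (2012)
2. Banach, S.: Théorie des opérations linéaires. Monografje Matematyczne, Warsaw (1932)
3. Dixmier, J.: Sur un théorème de Banach. Duke Math. J. **15**, 1057–1071 (1948)
4. Duffin, R.J.: Infinite programs. In: Linear Inequalities and Related Systems, pp. 157–170. Princeton University Press, Princeton (1956)
5. Fabian, M., Habala, P., Hájek, P., Montesinos, V., Zizler, V.: Banach Space Theory. Springer, New York (2011)
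6. Fonf, V.P., Lindenstrauss, J.: Boundaries and generation of convex sets. Israel J. Math. **136**, 157–172 (2003)
7. García, D., Kalenda, O.F.K., Maestre, M.: Envelopes of open sets and extending holomorphic functions on dual Banach spaces. J. Math. Anal. Appl. **363**, 663–678 (2010)
8. Godun, B.V.: Weak\* derived sets of sets of linear functionals. Math. Notes **23**, 333–338 (1978)
9. Granero, A.S., Jiménez, M., Montesinos, A., Moreno, J.P., Plichko, A.: On the Kunen–Shelah properties in Banach spaces. Studia Math. **157**, 97–120 (2003)
10. James, R.C.: Weak compactness and reflexivity. Israel J. Math. **2**, 101–119 (1964)
11. Jeyakumar, V., Lee, G.M., Dinh, N.: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. SIAM J. Optim. **14**, 534–547 (2003)
12. Li, W., Nahak, C., Singer, I.: Constraint qualifications for semi-infinite systems of convex inequalities. SIAM J. Optim. **11**, 31–52 (2000)
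13. Ostrovskii, M.I.: Weak\* sequential closures in Banach space theory and their applications. In: General Topology in Banach Spaces, pp. 21–34. Nova Science, New York (2001)
14. Ostrovskii, M.I.: Weak\* closures and derived sets in dual Banach spaces. Note Mat. **31**, 129–138 (2011)
15. Ostrovskii, M.I.: Weak\* closures and derived sets for convex sets in dual Banach spaces. Studia Math. **268**, 291–310 (2023)
16. Pol, R.: On a question of H. H. Corson and some related problems. Fund. Math. **109**, 143–154 (1980)
17. Silber, Z.: Weak\* derived sets of convex sets in duals of non-reflexive spaces. J. Funct. Anal. **281**, 109259 (2021)
18. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J. Control Optim. **35**, 1434–1444 (1997)
19. Todorcevic, S.: Biorthogonal systems and quotient spaces via Baire category methods. Math. Ann. **335**, 687–715 (2006)
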